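# Fourier features from part of the table: A sharp threshold for margin maximization on modular addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data a neural network needs before it develops Fourier features on addition modulo a prime $p$. Given all $p^2$ entries of the addition table, every two-layer quadratic network of maximum $L_{2,3}$ margin is known to consist of single-frequency neurons. In the experiments where these features were found, however, the network sees only a random part of the table.

We determine when the characterization survives. If each entry is observed with probability $q$, where $pq^6=2\log p+x$, then the probability that the sample and the full table have the same maximum-margin networks tends to $\exp(-3e^{-x})$. Exact Fourier features therefore appear at $(2\log p)^{1/6}p^{11/6}$ examples. We also show that approximate Fourier features appear much earlier, at $\widetilde\Theta(p^{3/2})$ examples.

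The exponent $11/6$ comes from the dual certificates for the margin, which must be supported on six-point triangles in the sample. We construct certificates down to the threshold using a theorem that corrects the marginals of a sparse measure with only a constant-factor loss in the supremum norm.

## 1 Introduction

A basic goal of deep learning theory is to explain why a network settles on one set of features out of the many that fit its data. Modular addition has become a standard test case. A network is shown a random part of the addition table of $G=\mathbb Z_p$ and must fill in the rest (Power et al., 2022). When it succeeds, its weights turn out to be sinusoids (Nanda et al., 2023; Gromov, 2023).

Morwani et al. (2024) explained this through margin maximization. In their model, a network of width $h$ has neurons $\theta_i=(u_i,v_i,w_i)\in(\mathbb R^G)^3$. On input $(a,b)$ it gives label $c$ the score
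$$f_\theta(a,b,c)=\sum_{i=1}^h\big(u_i(a)+v_i(b)\big)^2w_i(c).$$
Its norm is $\|\theta\|_{2,3}=(\sum_i\|\theta_i\|_2^3)^{1/3}$, and its margin on a nonempty training set $S\subseteq G^2$ is
$$\min_{(a,b)\in S}\ \min_{c\ne a+b}\ f_\theta(a,b,a+b)-f_\theta(a,b,c).$$
Let $\gamma_h(S)$ be the largest margin subject to $\|\theta\|_{2,3}\le1$, and let $\mathcal M_h(S)$ be the set of maximizers. Normalized global minimizers of the penalized cross-entropy approach this set as the penalty vanishes (Wei et al., 2019).

Morwani et al. proved that for $h\ge4(p-1)$, each neuron of each network in $\mathcal M_h(G^2)$ consists of three sinusoids of one frequency, and that every frequency is used. Their proof averages uniformly over the whole table, so it does not apply once test data are held out. This leaves three questions open.

- Does margin maximization produce the same networks from a vanishing fraction of the table?
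- If so, how many examples does it need, and what property of the sample decides the outcome?
- Do approximate Fourier features need fewer examples than exact ones?

### 1.1 Our contributions

Our main result answers the first two questions.

**Theorem 1 (informal).** *Fix $\varepsilon>0$. With $(1+\varepsilon)(2\log p)^{1/6}p^{11/6}$ random examples, the maximum-margin networks are, with high probability, exactly those of the full table. With $(1-\varepsilon)(2\log p)^{1/6}p^{11/6}$ examples, with high probability no maximum-margin network consists of single-frequency neurons.*

Both statements hold at every width $h\ge4(p-1)$. Section 3 gives the formal version, including the limiting probability in the critical window.

**Triangles.** The deciding property is combinatorial. Let
$$P=\{(0,0),(1,0),(2,0),(0,1),(0,2),(1,1)\}$$
be the corners and midpoints of a triangle. Call $S$ *covering* if, for every $s\neq0$ and every row, column or antidiagonal $\{a+b=\text{const}\}$ of the table, some cell $z$ of that line has $z+sP\subseteq S$. We show that covering is necessary for exact features on every training set that is not too irregular, and sufficient on almost every random one.

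**Correcting marginals.** A dual certificate is a nonnegative weighting of the triangles in $S$ that satisfies nine families of linear equations. Near the threshold many of these equations involve only $O(\log p)$ triangles. Spectral estimates control corrections in $L^2$, but preserving nonnegativity requires control in $L^\infty$. Theorem 3 provides this control with an absolute constant.

**Approximate features.** Once $|S|\gg p^{3/2}\sqrt{\log p}$, almost all the norm of every maximizer lies on nearly single-frequency neurons (Theorem 5). When $|S|\ll p^{3/2}$ and the width is unrestricted, the output weights of every neuron are nearly orthogonal to every frequency (Theorem 7). Approximate and exact features thus have polynomially separated thresholds.

### 1.2 Related work

The closest result is that of Morwani et al. (2024), which Li et al. (2024) extended to several summands. Both use the full table. We take from Morwani et al. the duality approach, the optimal margin, and the construction with eight neurons per frequency. Kunin et al. (2025) and He et al. (2026) study how such features arise in the training dynamics. To our knowledge, the margin maximizers have not previously been identified for a random vanishing fraction of the table.

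For partial tables, Mohamadi et al. (2024) prove that quadratic networks with large $\ell_\infty$-normalized margin generalize from $\widetilde O(p^{5/3})$ examples. Their bound concerns prediction and does not identify the features. Tian (2025) shows that $O(p\log p)$ examples keep the Fourier local maxima of a single-neuron energy stable. Our lower bounds show that global margin maximization needs far more data. Varma et al. (2023) propose, with experimental support, a critical dataset size at which memorization stops being the cheaper solution. The transition at $p^{3/2}$ is of this kind, while the one at $p^{11/6}$ has a different cause.

Our sufficient condition for a certificate is a block version of known conditions for subgradients of the tensor nuclear norm and its relaxations (Yuan and Zhang, 2016; Potechin and Steurer, 2017; Foster and Risteski, 2019), and we use their multilinear expansion. One norm estimate uses the Cauchy–Schwarz argument of Barak and Moitra (2016). The proof of Theorem 3 adapts the power-map extrapolation of Matoušek (1997). The form of our threshold resembles that for perfect fractional matchings in random hypergraphs, where uncovered vertices are the last obstruction (Krivelevich, 1996).

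### 1.3 Preliminaries

A random training set $S$ contains each cell independently with probability $q$, and $\xi$ is its indicator function. "With high probability" means with probability $1-o(1)$ as the prime $p$ grows. The letter $C$ denotes absolute constants, and logarithms are natural. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Tensors.** A tensor is a function on $G^3$, and we regard measures on $G^3$ as tensors. Write $Y(u,v,w)=\sum Y(a,b,c)u(a)v(b)w(c)$, and let $\|Y\|_{\rm inj}$ be its maximum over unit vectors. If $|Y|\le Y'$ entrywise, then $\|Y\|_{\rm inj}\le\|Y'\|_{\rm inj}$.

**Frequencies.** For $1\le k\le(p-1)/2$, let $V_k$ be the span of $\cos(2\pi k\,\cdot/p)$ and $\sin(2\pi k\,\cdot/p)$. Let $u^{(k)}$ be the projection of $u$ onto $V_k$. The *impurity* of a neuron $\vartheta=(u,v,w)$ is
$$\rho(\vartheta)=1-\max_k\frac{\|u^{(k)}\|^2+\|v^{(k)}\|^2+\|w^{(k)}\|^2}{\|\vartheta\|^2},$$
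with $\rho(0)=0$. A network is *Fourier* if all its neurons have impurity zero.

## 2 Dual certificates for the margin

### 2.1 The full table

We give the point $(a,b,c)\in G^3$ the alternative coordinates $(z,s)$, where $z=(a,b)$ and $c=a+b+2s$. A point with $s\ne0$ is a *constraint*, and its gap is
$$F_\theta(z,s)=f_\theta(a,b,a+b)-f_\theta(a,b,a+b+2s).$$
For a measure $\omega$ on $G^2$, let $T_\omega$ be the tensor equal to $\omega(z)$ at $(z,0)$ and zero elsewhere. If $\mu$ is a probability measure on constraints with $z$-marginal $\omega$, set $Y_\mu=T_\omega-\mu$. Then $\langle Y_\mu,f_\theta\rangle$ is the $\mu$-average gap. If $\omega$ is supported on $S$, this bounds the margin on $S$ from above.

The uniform measure on all constraints gives the tensor $Y^\star$ below. We also record the optimal margin:
$$Y^\star=\frac{\mathbb 1\{c=a+b\}-1/p}{p(p-1)},\qquad \gamma^\star=\frac{\sqrt{2/27}}{\sqrt p\,(p-1)}.$$
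Let $\theta^\circ$ be the network of width $4(p-1)$ with neurons
$$\kappa\Big(\cos\big(\tfrac{2\pi k\cdot}{p}+\alpha\big),\ \cos\big(\tfrac{2\pi k\cdot}{p}+\beta\big),\ \cos\big(\tfrac{2\pi k\cdot}{p}+\alpha+\beta\big)\Big).$$
Here $k$ ranges over all frequencies, $\alpha\in\{0,\frac\pi2\}$, $\beta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and $\kappa>0$ makes the norm one.

**Lemma 1** (after Morwani et al., 2024). *We have $f_{\theta^\circ}=\gamma^\star(\mathbb 1\{c=a+b\}-1/p)$. Every neuron $\vartheta$ satisfies*
$$\langle Y^\star,f_\vartheta\rangle\le\gamma^\star\big(1-\rho(\vartheta)/2\big)\|\vartheta\|^3.$$

From now on $h\ge4(p-1)$. The lemma gives $\gamma_h(S)\ge\gamma_h(G^2)=\gamma^\star$.

### 2.2 Balanced measures

For $r\in P$, let $\pi_r(z,s)=z+sr$. We identify the constraint $(z,s)$ with the triangle $z+sP$. The fibers of the maps $\pi_r$ are lines in $G^3$, which we call *point lines*. In the coordinates $(a,b,c)$ their directions are as follows.

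| $r$ | $(2,0)$ | $(0,2)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|---|---|
| direction | $e_1$ | $e_2$ | $e_3$ | $e_1-e_3$ | $e_2-e_3$ | $e_1+e_2$ |

A *layer* is the set of points with a fixed $s\ne0$. A *flat line* is a row, column or antidiagonal of a layer. There are $3p(p-1)$ flat lines, with directions $e_2+e_3$, $e_1+e_3$ and $e_1-e_2$. The nine directions together are all the $e_i$ and $e_i\pm e_j$.

**Definition 1.** A probability measure $\mu$ on constraints is *balanced* if its six images under the maps $\pi_r$ coincide and every flat line has mass $1/(p(p-1))$.

**Lemma 2.** *Let $\Delta=Y_\mu-Y^\star$. Then $\mu$ is balanced if and only if both of the following hold:*

1. *$\Delta$ sums to zero along every line in the directions $e_1,e_2,e_3$.*
2. *$\Delta(u,v,w)=0$ whenever two of $u,v,w$ lie in a common $V_k$.*

**Theorem 2 (Certificates).** *Suppose that $\mu$ is balanced, that its $z$-marginal is supported on $S$, and that $\|Y_\mu-Y^\star\|_{\rm inj}<\gamma^\star/4$. Then $\gamma_h(S)=\gamma^\star$, and every network in $\mathcal M_h(S)$ is Fourier.*

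To pass from Fourier networks to full-table maximizers, we need a mild regularity condition. Call a probability measure on $G^2$ *uniformizing* if each of the eight linear forms $a$, $b$, $a\pm b$, $3a\pm b$, $a\pm3b$ is uniformly distributed under it.

**Lemma 3.** *Suppose that $S$ supports a uniformizing measure. If $\theta$ is Fourier, has norm at most one, and has margin at least $\gamma^\star$ on $S$, then $f_\theta=f_{\theta^\circ}$ on all of $G^3$.*

### 2.3 Correcting marginals

Fix pairwise nonparallel directions $n_1,\dots,n_J$ in $G^3$, with $2\le J\le9$, and a probability measure $\nu$ on $G^3$. Let $\mathsf E_j$ be conditional expectation under $\nu$ given the line in direction $n_j$. Let $\mathsf E_{ij}$ be conditional expectation given the plane with directions $n_i,n_j$, and let $\mathsf E$ be the mean. We call $\nu$ *$\delta$-mixing* if, as operators on $L^2(\nu)$,

- **(M1)** $\|\mathsf E_i\mathsf E_j-\mathsf E_{ij}\|\le\delta$ for all $i\ne j$;
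- **(M2)** $\|\mathsf E_{ij}\mathsf E_{jk}-\mathsf E\|\le\delta$ whenever $n_i,n_j,n_k$ are linearly independent.

**Theorem 3.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $\nu$ be $\delta_0$-mixing. Let $\zeta$ be a signed measure with $|\zeta(\ell)-\nu(\ell)|\le\varepsilon\nu(\ell)$ for every line $\ell$ in the given directions. Then some signed measure $\mu$ has the same sums as $\zeta$ on all these lines and satisfies $|\mu-\nu|\le C_0\varepsilon\nu$ pointwise.*

In particular, $\mu$ is supported on the support of $\nu$, and it is nonnegative when $\varepsilon\le1/C_0$.

## 3 Fourier features from random samples

### 3.1 Exact features

**Theorem 4 (Formal version of Theorem 1).** *Let $q\ge(\log p)^2/p$. With high probability, the following hold simultaneously for all $h\ge4(p-1)$.*

1. *If $S$ is covering, then $\mathcal M_h(S)=\mathcal M_h(G^2)$.*
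2. *If $S$ is not covering, then no network in $\mathcal M_h(S)$ is Fourier.*

*Moreover, if $pq^6-2\log p\to x\in[-\infty,\infty]$, then*
$$\mathbb P(S\text{ is covering})\to\exp(-3e^{-x}).$$

Since $|S|=(1+o(1))p^2q$, this gives Theorem 1. In the first case every maximizer classifies all held-out pairs correctly with margin $\gamma^\star$, and the full-table description of its neurons applies unchanged.

### 3.2 Approximate features

**Theorem 5.** *Let $pq^2\ge\log p$. With high probability, for all $h\ge4(p-1)$ and all $\theta\in\mathcal M_h(S)$,*
$$\sum_i\|\theta_i\|^3\rho(\theta_i)\le C\Big(\frac{\log p}{pq^2}\Big)^{1/4}.$$

The weights $\|\theta_i\|^3$ sum to one, so the left side is the average impurity.

**Overview of analysis.** For Theorem 4 we begin with the uniform measure on the triangles contained in $S$. At the threshold, each observed cell lies in about $p^{1/6}$ triangles, while a typical flat line contains about $2\log p$. We serve each of the few nearly empty flat lines with a single triangle, and rescale the other lines whose counts are atypical. All line sums are then correct up to a factor $1+o(1)$, and the measure is $o(1)$-mixing. Theorem 3 makes the line sums exact, and Theorem 2 and Lemma 3 finish the proof.

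Theorem 5 needs only the first condition of Lemma 2. This condition involves just the three corners of each triangle, which explains the smaller sample size.

## 4 Lower bounds

Both lower bounds are deterministic.

**Theorem 6.** *If $S$ is not covering, then $\gamma_h(S)>\gamma^\star$ for all $h\ge4(p-1)$.*

Informally, a small change in the weights can raise the wrong scores along one flat line while reducing the norm. If each triangle on that line has an unobserved cell, the damage can be undone by lowering scores along the point lines of those cells. This is free to first order, and it lowers correct scores only on held-out inputs.

The second bound shows that the exponent $3/2$ in Theorem 5 is optimal.

**Theorem 7.** *Let $h>p^3$, and suppose that $S$ has at most $K$ cells in each row and column. Then every neuron $(u,v,w)$ of every network in $\mathcal M_h(S)$ satisfies*
$$\|w\|_1\le5K\|w\|\qquad\text{and}\qquad\max_k\|w^{(k)}\|^2\le\frac{50K^2}{p}\|w\|^2.$$

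A random sample has $K\le C(pq+\log p)$ with high probability. The last factor is therefore $o(1)$ when $q=o(p^{-1/2})$.

## 5 Conclusion

Margin maximization recovers the full-table Fourier solution from a vanishing fraction of the addition table, and a covering condition on six-point triangles decides when it does so. Approximate features appear at a polynomially smaller sample size.

Our results are asymptotic and concern global maximizers of the $L_{2,3}$ margin. They do not address gradient descent or ordinary $\ell_2$ weight decay. We also leave open the test accuracy between the two thresholds, and whether the factor $\sqrt{\log p}$ in the approximate threshold is needed.

## A Preliminaries

Call a family of random variables *locally dependent* if each is a function of some subset of a collection of independent bits, and each subset meets only $O(1)$ of the others. Greedy coloring splits such a family into $O(1)$ independent families. Facts 1 and 2 follow by applying the independent case to each color.

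**Fact 1** (Chernoff). If $N$ is a sum of locally dependent indicators and $\mathbb EN\le\lambda$, then for $0<\varepsilon\le1$ and $y>0$,
$$\mathbb P(|N-\mathbb EN|\ge\varepsilon\lambda)\le Ce^{-\varepsilon^2\lambda/C},\qquad \mathbb P(N\ge y)\le C(C\lambda/y)^{y/C}.$$

**Fact 2** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $M$ have at most $p$ rows and columns, with locally dependent mean-zero entries in $[-1,1]$. Suppose the variances in each row and each column sum to at most $\sigma^2$. Then $\|M\|\le C(\sigma+\sqrt{\log p})$ with probability at least $1-p^{-10}$.

**Fact 3** (Harris and Janson; see Janson et al., 2000, Section 2.2). Let $N$ count the members of a set family that are contained in $S$, and let $\lambda=\mathbb EN$. Let $\bar\lambda=\sum\mathbb P(A\cup B\subseteq S)$, summed over ordered intersecting pairs, including $A=B$. For $0\le\beta\le1$,
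$$\mathbb P(N=0)\ge\prod_A(1-q^{|A|}),\qquad \mathbb P(N\le\beta\lambda)\le\exp\big(-(1-\beta+\beta\log\beta)\lambda^2/\bar\lambda\big).$$

**Fact 4.** Let $M$ be a nonnegative matrix with row sums at least $m_1>0$ and column sums at least $m_2>0$. Draw an entry with probability proportional to $M$. If $M$ is within spectral norm $\delta\sqrt{m_1m_2}$ of a rank-one matrix, then $\|\mathsf E_{\rm row}\mathsf E_{\rm col}-\mathsf E\|\le\delta$.

Indeed, this norm is the second singular value of $D_1^{-1/2}MD_2^{-1/2}$, where $D_1,D_2$ hold the row and column sums. That matrix is within $\delta$ of a rank-one matrix.

We verify mixing through Fact 4, always deleting zero rows and columns first. The operator in (M1) is block diagonal over planes, and on each plane $\nu$ is a matrix indexed by $i$-lines and $j$-lines. For (M2), the matrix is indexed by the two families of planes, and its entries are the masses of the $j$-lines.

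We also use the Schur test: $\|M\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

## B Proofs from Section 2

**Proof of Lemma 1.** In $\theta^\circ$, the neurons with phases $\beta$ and $\beta+\pi$ together compute $4u(a)v(b)w(c)$. Summing over $\alpha,\beta\in\{0,\pi/2\}$ gives $4\kappa^3\cos(2\pi k(a+b-c)/p)$. Summing over $k$ gives $2p\kappa^3(\mathbb 1\{c=a+b\}-1/p)$. The normalization $4(p-1)(3p/2)^{3/2}\kappa^3=1$ yields $2p\kappa^3=\gamma^\star$.

If a tensor $Y$ sums to zero in the directions $e_1$ and $e_2$, the squared terms drop out, and
$$\langle Y,f_\vartheta\rangle=2Y(u,v,w).\tag{1}$$
This applies to $Y^\star$. With the unitary Fourier transform,
$$p(p-1)Y^\star(u,v,w)=\sqrt p\sum_{j\ne0}\hat u(j)\hat v(j)\overline{\hat w(j)}\le\sqrt{p/2}\sum_k\|u^{(k)}\|\|v^{(k)}\|\|w^{(k)}\|.$$
Take $\|\vartheta\|=1$ and put $t_k=\|u^{(k)}\|^2+\|v^{(k)}\|^2+\|w^{(k)}\|^2$. By AM–GM, the last sum is at most
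$$\sum_k(t_k/3)^{3/2}\le\sqrt{(1-\rho)/27}\le(1-\rho/2)/\sqrt{27}.\qquad∎$$

**Proof of Lemma 2.** A tensor sums to zero on all lines in direction $n$ exactly when its Fourier transform vanishes on $n^\perp$. The two conditions say that $\hat\Delta(k_1,k_2,k_3)=0$ whenever some $k_i=0$ or some $k_i=\pm k_j$ with $i\ne j$. They are therefore equivalent to the vanishing of all line sums of $\Delta$ in the nine directions.

Let $\omega$ be the $z$-marginal of $\mu$. On the point line $\pi_r^{-1}(z)$, the tensor $Y^\star$ sums to zero and $Y_\mu$ sums to $\omega(z)-\mu(\pi_r^{-1}(z))$. On a flat line $\ell$, the two sums are $-1/(p(p-1))$ and $-\mu(\ell)$. Equality on these lines is the definition of balance. The remaining lines lie in $\{s=0\}$, and equality there follows by summing the flat-line equalities over $s$. ∎

**Proof of Theorem 2.** Let $\Delta=Y_\mu-Y^\star$. Take a unit neuron, and let $k$ attain the maximum in its impurity $\rho$. Put $u'=u-u^{(k)}$, and define $v',w'$ in the same way. By Lemma 2, all terms with two factors in $V_k$ vanish, so
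$$\Delta(u,v,w)=\Delta(u,v',w')+\Delta(u',v^{(k)},w')+\Delta(u',v',w^{(k)}).$$
This is at most
$$\|\Delta\|_{\rm inj}\big(\|v'\|\|w'\|+\|u'\|\|w'\|+\|u'\|\|v'\|\big)\le\|\Delta\|_{\rm inj}\,\rho.$$
By (1) and Lemma 1, every $\theta\in\mathcal M_h(S)$ satisfies
$$\gamma^\star\le\gamma_h(S)\le\langle Y_\mu,f_\theta\rangle\le\gamma^\star-\Big(\frac{\gamma^\star}2-2\|\Delta\|_{\rm inj}\Big)\sum_i\|\theta_i\|^3\rho(\theta_i).$$
Both claims follow. ∎

**Proof of Lemma 3.** Let $\omega$ be the uniformizing measure, and let
$$I=\{(0,0),(\pm2,0),(0,\pm2),(\pm1,\pm1)\}.$$
If $u,v\in V_k$, then $(u(a)+v(b))^2$ is a combination of the nine characters $\exp(2\pi\mathrm ik(ia+jb)/p)$ with $(i,j)\in I$. Every element of $I-I$ is a multiple of the coefficient vector of one of the eight forms. Hence the nine characters are orthonormal under $\omega$, as they are under the uniform measure.

For $w\in V_k$, the function $w(a+b)$ lies in the span of the same characters. Thus $f_\theta(a,b,a+b)$ has the same mean under $\omega$ as under the uniform measure. Since $\sum_cf_\theta(a,b,c)=0$, the average gap at $(a,b)$ is $\frac p{p-1}f_\theta(a,b,a+b)$. Its $\omega$-mean is therefore $\langle Y^\star,f_\theta\rangle\le\gamma^\star$.

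All gaps over $S$ are at least $\gamma^\star$, so all gaps over the support of $\omega$ equal $\gamma^\star$. Hence $f_\theta=f_{\theta^\circ}$ over that support. Each Fourier coefficient of $f_\theta-f_{\theta^\circ}$ in the variable $c$ is a combination of nine characters that are orthonormal under $\omega$. It vanishes $\omega$-almost everywhere, and so it vanishes identically. ∎

**Proof of Theorem 3.** All functions are defined on the support of $\nu$. Consider tuples $g=(g_1,\dots,g_J)$ with $\mathsf E_jg_j=g_j$, and set
$$\langle g,g'\rangle=\sum_j\mathsf E[g_jg_j'],\qquad\|g\|_t^t=\sum_j\mathsf E|g_j|^t,\qquad Bg=\sum_jg_j.$$
Let $\mathcal C$ be the subspace of tuples with $\mathsf E_{ij}g_i=\mathsf E_{ij}g_j$ for all $i\ne j$. The adjoint $B^*y=(\mathsf E_jy)_j$ takes values in $\mathcal C$, so $B$ vanishes on $\mathcal C^\perp$.

*Step 1: an inequality in $L^t$.* Fix $t\in(1,2]$. The operators in (M1) and (M2) have $L^1$ norm at most $2$. By Riesz–Thorin, their $L^t$ norm is at most $\delta'=2\delta_0^{2(1-1/t)}$. Choose $\delta_0$ so that $\delta'\le1/128$.

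Let $g\in\mathcal C$. Put $N=\|Bg\|_t$, $M=\max_j\|g_j\|_t$ and $g_{ij}=\mathsf E_{ij}g_i$. The $g_j$ have a common mean $g_0$, and $J|g_0|\le N$.

If $n_k$ lies in the span of $n_i,n_j$, then $\mathsf E_{ij}g_k=g_{ij}$. This holds for at least two indices $k$. For every other $k$, conditions (M1) and (M2) show that $\mathsf E_{ij}g_k=\mathsf E_{ij}\mathsf E_j\mathsf E_kg_k$ is within $2\delta'M$ of $g_0$ in $L^t$. Applying $\mathsf E_{ij}$ to $Bg$ therefore gives
$$\|g_{ij}\|_t\le N+7\delta'M.$$
Next, $\mathsf E_jg_i$ is within $\delta'M$ of $g_{ij}$ for $i\ne j$. Applying $\mathsf E_j$ to $Bg$ gives $M\le9N+64\delta'M$, so $M\le18N$. With $C_1=9\cdot18^2$, we obtain
$$\|g\|_t^t\le C_1\|Bg\|_t^t\qquad\text{for all }g\in\mathcal C.\tag{2}$$
The constant $C_1$ does not depend on $t$.

*Step 2: passing to $L^1$.* Let $\Phi(y)=\operatorname{sign}(y)|y|^{1/t}$. If $t$ is close enough to $1$, then
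$$\Big|\sum_j\Phi(y_j)\Big|^t\le\Big|\sum_jy_j\Big|+\frac1{2C_1}\sum_j|y_j|\qquad\text{for all }y\in\mathbb R^9.\tag{3}$$
Indeed, both sides are homogeneous of degree one, and on the unit sphere the left side converges uniformly to $|\sum_jy_j|$ as $t\to1$. Fix such a $t$. This also fixes $\delta_0$.

Given any tuple $g$, let $g'$ minimize $\sum_j\mathsf E|g_j'|^{1+1/t}$ over $g+\mathcal C^\perp$. Then $Bg'=Bg$, and the first-order condition says that $\Phi(g')\in\mathcal C$. By (2) and (3),
$$\|g'\|_1=\|\Phi(g')\|_t^t\le C_1\|B\Phi(g')\|_t^t\le C_1\|Bg\|_1+\tfrac12\|g'\|_1.$$
Thus $\|g'\|_1\le2C_1\|Bg\|_1$.

*Step 3: duality.* Let $x_j$ take the value $\zeta(\ell)/\nu(\ell)-1$ on each $j$-line $\ell$ of positive mass. Lines of zero mass have $\zeta(\ell)=0$. So on a plane $\Pi$, both $\mathsf E_{ij}x_i$ and $\mathsf E_{ij}x_j$ equal $\zeta(\Pi)/\nu(\Pi)-1$. Hence $x\in\mathcal C$, and for every $g$,
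$$|\langle x,g\rangle|=|\langle x,g'\rangle|\le2C_1\varepsilon\|Bg\|_1.$$
By Hahn–Banach, some $y$ with $\|y\|_\infty\le2C_1\varepsilon$ satisfies $\langle x,g\rangle=\mathsf E[y\,Bg]$ for all $g$. This says that $\mathsf E_jy=x_j$ for all $j$. Take $\mu=(1+y)\nu$. ∎

## C Proofs from Section 3

Appendix C.1 treats the observed cells, C.2 the triangles, and C.3 the injective norms. Appendix C.4 combines these estimates.

### C.1 Regularity of the sample

**Lemma 4.** *Let $pq\ge\log^2p$ and $\varepsilon=\sqrt{\log p/(pq)}$. With high probability:*

- *(a) Every line of $G^2$ contains $(1+O(\varepsilon))pq$ cells of $S$.*
- *(b) In every linear coordinate system on $G^2$, the matrix $\xi-q$ has norm at most $C\sqrt{pq}$.*
- *(c) There is a uniformizing measure $\omega$ with $\omega=(1+O(\varepsilon))\xi/(p^2q)$ pointwise.*

**Proof.** Parts (a) and (b) follow from Facts 1 and 2 and a union bound. For (c), embed $G^2$ as a plane in $G^3$, and take the kernels of the eight forms as directions. Let $\nu$ be uniform on $S$ and $\zeta$ uniform on $G^2$. Parts (a), (b) and Fact 4 give (M1) with $\delta=o(1)$, and (M2) is vacuous. Apply Theorem 3. ∎

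From now on $\omega$ denotes this measure.

### C.2 Regularity of the triangles

We treat two settings together.

- **Setting I.** Here $pq^6-2\log p\to x\in\mathbb R$. We use the pattern $Q=P$, all nine directions, and $\eta=(\log p)^{-1/4}$.
- **Setting II.** Here $pq^2$ is at least a large constant times $\log p$. We use $Q=\{(0,0),(2,0),(0,2)\}$, the directions $e_1,e_2,e_3$, and $\eta=\sqrt{\log p/(pq^2)}$.

Let $\mathcal T$ be the set of constraints $(z,s)$ with $z+sQ\subseteq S$, and let $\deg\ell=|\ell\cap\mathcal T|$. A point line $\pi_r^{-1}(z)$ is *live* if $z\in S$. All flat lines are live. The nominal degree $d(\ell)$ is $d_1=pq^{|Q|-1}$ for a point line and $d_0=pq^6$ for a flat line. We write $d(i)$ for the nominal degree in direction $i$.

**Lemma 5.** *With high probability:*

- *(a) Every live point line has degree $(1+O(\eta))d_1$.*
- *(b) Let $\Pi\ne\{s=0\}$ be a plane spanned by two of the directions, $i$ and $j$, of which $e$ are point directions. The indicator matrix of $\mathcal T\cap\Pi$, indexed by live lines, is within norm $C\eta\sqrt{d(i)d(j)}$ of the constant matrix with entries $q^{|Q|-e}$.*
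- *(c) In Setting I, every flat line has degree at most $Cd_0$. Call a flat line irregular if its degree differs from $d_0$ by more than $\eta d_0$. On every live line $\ell$, at most $3\eta\,d(\ell)$ elements of $\mathcal T$ lie on an irregular line other than $\ell$.*

**Proof.** *(a)* Condition on $z\in S$. The other cells of the patterns on $\pi_r^{-1}(z)$ are $z+s(r'-r)$, and each is an injective function of $s$. The indicators are thus locally dependent, and Fact 1 applies.

*(b)* If $\Pi$ is a layer, the entries are locally dependent with mean $q^6$, and Fact 2 gives the bound $C\sqrt{d_0}$.

Otherwise let the columns be indexed by a point direction $j$, belonging to $r_0\in Q$. Then $\Pi=\pi_{r_0}^{-1}(\Lambda)$ for a line $\Lambda\subset G^2$. Let $Q_\Lambda$ consist of the $r\in Q$ with $r-r_0$ parallel to $\Lambda$, including $r_0$. It has at most three elements.

For $r\in Q_\Lambda$, the map $\pi_r$ sends $\Pi$ into $\Lambda$. For $r\notin Q_\Lambda$, it is injective on $\Pi$ and avoids $\Lambda$ when $s\ne0$. Conditionally on $\xi|_\Lambda$, the entries are therefore locally dependent. Their mean is $q^{|Q|-e}H$, where
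$$H(\tau)=\mathbb 1\{s\ne0\}\prod_{r\in R}\frac{\xi(\pi_r\tau)}q$$
and $R$ is $Q_\Lambda$ with the elements belonging to $i$ and $j$ removed.

In Setting II, $R$ is empty, so $H$ differs from the all-ones matrix $\mathbf 1$ by a permutation matrix. By Lemma 4(a), the variance sums are at most $2d_1$. Fact 2 gives the claim.

In Setting I we have $pq^4\ge p^{1/3}$. By Fact 1 and a union bound, with high probability
$$\sum_{y\in G}\prod_{l=1}^n\xi(\phi_l(y))=(1+O(p^{-1/7}))\,pq^n\tag{4}$$
for every $\Lambda$ and all distinct nonconstant affine maps $\phi_1,\dots,\phi_n:G\to\Lambda$ with $n\le4$. Here we used that two such maps agree at no more than one point.

Identify $\Lambda$ with $G$, and parametrize $\Pi$ by $y=\pi_{r_0}(\tau)$ and $s$. For $r\in Q_\Lambda$ we have $\pi_r=y+\lambda_rs$, with distinct slopes $\lambda_r$. There are two cases.

- If $i$ is flat, the rows are indexed by $s$. Then $|R|\le2$, and $\lambda_r\neq0$ for $r\in R$.
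- If $i$ is a point direction, the rows are indexed by observed cells $y'\in\Lambda$. Then $|R|\le1$, and for $r\in R$ we have $\pi_r=(1-\lambda)y+\lambda y'$ with $\lambda\ne0,1$.

In both cases, the row sums of $H$, its column sums, and the inner products of its distinct columns are rescaled sums of the form (4), up to $O(1)$ terms. So they match those of $\mathbf 1$ up to a factor $1+O(p^{-1/7})$.

Suppose $H$ has $N_1$ rows and $N_2=(1+o(1))pq$ columns. The Gram matrix of $H-\mathbf 1$ has off-diagonal entries $O(p^{-1/7}N_1)$ and diagonal entries $O(q^{-2}N_1)$. Hence $\|H-\mathbf 1\|\le Cp^{-1/14}\sqrt{N_1N_2}$. Also,
$$q^{6-e}\sqrt{N_1N_2}=(1+o(1))\sqrt{d(i)d(j)}.$$
The conditional mean is thus within the required distance of the constant matrix. The variance sums are at most $2d_1$, so Fact 2 bounds the deviation from this mean by $C\sqrt{d_1}\le C\eta\sqrt{d(i)d(j)}$.

*(c)* The degree bound is Fact 1. Fix $\ell$ and a flat direction $i$ not parallel to it, and let $\Pi$ be the plane they span. If $\Pi$ is not a layer, condition on a value of $\xi|_\Lambda$ that satisfies (4). In either case, $\ell$ and the flat $i$-lines of $\Pi$ have expected degrees within a factor $1+O(p^{-1/7})$ of nominal.

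For a constraint $\tau\in\ell$, let $Z_\tau$ indicate that $\tau\in\mathcal T$ and that its $i$-line is irregular. This variable depends on the unconditioned bits in at most three parallel lines of $G^2$. Each of those lines is used by $O(1)$ values of $\tau$, so the $Z_\tau$ are locally dependent.

Conditioning on $\tau\in\mathcal T$ affects $O(1)$ terms in the degree of its $i$-line. By Fact 1,
$$\sum_\tau\mathbb EZ_\tau\le C\,d(\ell)\,e^{-\eta^2d_0/C}.$$
The second bound in Fact 1 now gives
$$\mathbb P\Big(\sum_\tau Z_\tau\ge\eta\,d(\ell)\Big)\le Ce^{-\eta^3d_0^2/C}\le Ce^{-(\log p)^{5/4}/C}.$$
Take a union bound over $\ell$ and $i$. ∎

**Lemma 6.** *In Setting I, $\mathbb P(S\text{ is covering})\to\exp(-3e^{-x})$. Call a flat line thin if its degree is at most $d_0/100$. With high probability there are at most $p^{1/8}$ thin lines, and no two lie in the same layer.*

**Proof.** Fix $k$ distinct flat lines, with $k$ constant. Their union has $kp-O(1)$ triangles, each meeting $O(1)$ of the others. Distinct constraints give distinct sets of cells, because the rows containing three, two and one cells determine $(z,s)$. So two of them cover at least seven cells. In Fact 3 we thus have $\lambda=kd_0-o(1)$ and $\bar\lambda=\lambda(1+O(q))$.

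It follows that all $k$ lines have degree zero with probability $(1+o(1))e^{-kd_0}$, uniformly in the choice of lines. The $k$-th factorial moment of the number of flat lines of degree zero therefore tends to $(3e^{-x})^k$. This number is asymptotically Poisson, and it is zero exactly when $S$ is covering.

At $\beta=1/100$ we have $2(1-\beta+\beta\log\beta)>1.887$. So for large $p$, all $k$ lines are thin with probability at most $p^{-1.88k}$. The expected number of thin lines is at most $3p^{0.12}$. The expected number of thin pairs in a common layer is at most $9p^{3-3.76}$. Apply Markov's inequality. ∎

### C.3 Injective norm estimates

Let $U$ be the constant tensor with entries $p^{-3}$, and let $T_{\rm unif}=p^{-2}\mathbb 1\{c=a+b\}$. Both have injective norm $p^{-3/2}$. If $\mu$ has $z$-marginal $\omega$, then
$$Y_\mu-Y^\star=(T_\omega-T_{\rm unif})-(\mu-U)-Y^\star/p.\tag{5}$$
The last term has injective norm $O(p^{-5/2})$.

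**Lemma 7.** *Let $X=\mathbb 1_{\mathcal T}/(p^3q^{|Q|})$. In both settings, with high probability,*
$$\|T_\omega-T_{\rm unif}\|_{\rm inj}\le C(pq^2)^{-1/4}p^{-3/2},\qquad\|X-U\|_{\rm inj}\le C\eta\,p^{-3/2}.$$

**Proof.** Let $u,v,w$ be unit vectors and $Z=\xi-q$. By Cauchy–Schwarz,
$$\Big(\sum_{a,b}Z_{ab}u_av_bw_{a+b}\Big)^2\le\sum_{t\in G}\sum_{a,b}Z_{ab}Z_{a+t,b-t}\,(u_au_{a+t})(v_bv_{b-t}).$$
The term $t=0$ is at most $1$. For each $t\ne0$, Fact 2 bounds the norm of the matrix $(Z_{ab}Z_{a+t,b-t})_{a,b}$ by $Cq\sqrt p$. We have $\sum_{t,a}u_a^2u_{a+t}^2=1$, and likewise for $v$. So the right side is at most $Cq\sqrt p$.

Taking square roots and dividing by $p^2q$ proves the first bound with $\xi/(p^2q)$ in place of $\omega$. Lemma 4(c) and entrywise domination transfer it to $\omega$, since $\sqrt{\log p/(pq)}\le(pq^2)^{-1/4}$.

For the second bound, put $A_{ca}=\xi(a,c-a)$ and $B_{cb}=\xi(c-b,b)$. The slice with fixed $c$ is a plane with directions $e_1,e_2$, and its live lines are marked by $A_{c\cdot}$ and $B_{c\cdot}$. By Lemma 5(b),
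$$\mathbb 1_{\mathcal T}(a,b,c)=q^{|Q|-2}A_{ca}B_{cb}+R_c(a,b),$$
where $\|R_c\|\le C\eta d_1$ and $R_c$ vanishes unless $A_{ca}B_{cb}=1$. Fact 1 gives $\sum_cA_{ca}B_{cb}\le Cpq^2$ for all $a,b$. Hence
$$\Big|\sum_cw_c\,u^\top R_cv\Big|\le C\eta d_1\Big(\sum_{a,b,c}u_a^2v_b^2A_{ca}B_{cb}\Big)^{1/2}\le C\eta d_1q\sqrt p.$$
After division by $p^3q^{|Q|}$, this is $C\eta p^{-3/2}$.

The main term of $X(u,v,w)$ is $p^{-3}q^{-2}\sum_cw_c(Au)_c(Bv)_c$. By Lemma 4(b), $Au$ is within Euclidean distance $C\sqrt{pq}$ of the constant vector with entries $q\sum_au_a$. These entries are at most $q\sqrt p$ in absolute value. The same holds for $Bv$. The main term therefore differs from $U(u,v,w)$ by at most
$$Cp^{-3}q^{-2}(pq^{3/2}+pq)\le C\eta p^{-3/2}.\qquad∎$$

### C.4 Proofs of main results

**Proof of Theorem 4.** If $S$ is not covering, Theorem 6 gives $\gamma_h(S)>\gamma^\star$. By Lemmas 3 and 4(c), no Fourier network of norm at most one has such a margin. This proves part 2.

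For part 1, first work in Setting I. Assume the conclusions of Lemmas 4–7, and suppose that $S$ is covering.

*Step 1: approximately correct line sums.* Choose one element of $\mathcal T$ on each thin line, which is possible because $S$ is covering. Let $\mu_0$ put mass $1/(p(p-1))$ on each chosen triangle. These triangles lie in distinct layers. Call the three flat lines through each of them *closed*, and call the other live lines *open*.

For $\tau\in\mathcal T$, set $W(\tau)=0$ if $\tau$ lies on a closed line. Otherwise set
$$W(\tau)=\prod_{\text{irregular }\ell\ni\tau}\frac{d_0}{\deg\ell}.$$
Open lines are not thin, so $W\le10^6$.

Say that $\tau\in\ell\cap\mathcal T$ is *disturbed for $\ell$* if it lies on an irregular or closed line other than $\ell$. An open flat line meets at most three closed lines. A point line meets each layer once, so it has at most $p^{1/8}=o(\eta d_1)$ points on closed lines. By Lemma 5(c), each open line $\ell$ thus has $O(\eta\,d(\ell))$ disturbed triangles.

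The other triangles on $\ell$ have weight $d_0/\deg\ell$ if $\ell$ is irregular, and weight $1$ otherwise. Therefore
$$W(\ell)=(1+O(\eta))\,d(\ell)\qquad\text{for every open line }\ell.\tag{6}$$
The total weight is $(1+O(\eta))p^3q^6$. Let $\nu$ be $W$ normalized to a probability measure.

*Step 2: mixing.* Consider a plane with directions $i,j$, restricted to its open lines. Every nonzero entry of $W-\mathbb 1_{\mathcal T}$ is bounded, and is disturbed for its row or for its column. Split the matrix into two parts accordingly. The Schur test bounds each part by $C\sqrt{\eta\,d(i)d(j)}$. Lemma 5(b), equation (6) and Fact 4 now give (M1) with $\delta=O(\sqrt\eta)$.

For (M2), equation (6) shows that the matrix of $j$-line masses is proportional to the indicator of the open $j$-lines, up to entrywise factors $1+O(\eta)$. If $j$ is a point direction, this indicator is $\xi$ in some linear coordinates, and Lemma 4(a,b) applies. If $j$ is flat, it differs from the all-ones matrix in at most $2p$ entries, and its nonzero row and column sums are $(1-o(1))p$. In both cases the Schur test and Fact 4 give (M2) with $\delta=O(\eta)$.

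*Step 3: exact line sums.* Put $\zeta=T_\omega-Y^\star-\mu_0$. Its line sums are as follows.

- They vanish on closed lines and on point lines that are not live. They also vanish on the rows, columns and antidiagonals of $\{s=0\}$, because $\omega$ is uniformizing.
- On open flat lines they equal $1/(p(p-1))$.
- On a live point line over $z$ they equal $\omega(z)-O(p^{1/8-2})=(1+O(\eta))/(p^2q)$.

By (6), Theorem 3 applies with $\varepsilon=O(\eta)$. It gives a measure $\mu_1=(1+O(\eta))\nu\ge0$ with the line sums of $\zeta$. Then $\mu=\mu_0+\mu_1$ is a balanced probability measure with $z$-marginal $\omega$.

*Step 4: the injective norm.* Let $X'$ be the restriction of $X$ to the triangles with $W\ne1$. Each of these is disturbed for its point lines, so $X'$ has total mass $O(\eta)$. Entrywise,
$$|\mu-X|\le C\eta X+CX'+\mu_0.$$
To bound $X'$, take nonnegative unit vectors $u,v,w$ and put $L=\eta^{-1/4}$. The triples on which all three entries are at most $L/\sqrt p$ contribute at most $C\eta L^3p^{-3/2}$.

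Let $u^>$ be the part of $u$ above $L/\sqrt p$. Then $\|u^>\|_1\le\sqrt p/L$, and Lemma 7 gives
$$X'(u^>,v,w)\le X(u^>,v,w)\le(1/L+C\eta)p^{-3/2}.$$
The same bound holds for the large parts of $v$ and $w$. Hence $\|X'\|_{\rm inj}\le C\eta^{1/4}p^{-3/2}$.

Finally, $\|\mu_0\|_{\rm inj}\le Cp^{1/8-2}$. Lemma 7 and (5) now give $\|Y_\mu-Y^\star\|_{\rm inj}=o(p^{-3/2})=o(\gamma^\star)$.

*Step 5: conclusion.* By Theorem 2, $\gamma_h(S)=\gamma^\star$ and all maximizers are Fourier. Lemma 3 gives $\mathcal M_h(S)\subseteq\mathcal M_h(G^2)$, and equality of the optimal margins gives the reverse inclusion. Together with Lemma 6, this proves the theorem in Setting I.

For general $q$, pass to a subsequence on which $pq^6-2\log p$ converges in $[-\infty,\infty]$. Covering is an increasing property of $S$. So is the property that $\mathcal M_h(S)=\mathcal M_h(G^2)$ for all $h$. Indeed, it forces $\gamma_h(S)=\gamma^\star$, and then
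$$\mathcal M_h(G^2)\subseteq\mathcal M_h(S')\subseteq\mathcal M_h(S)\qquad\text{for all }S'\supseteq S.$$
Compare with Setting I and let $x\to\pm\infty$. Both properties have probability tending to $1$ if the limit is $+\infty$, and covering has probability tending to $0$ if the limit is $-\infty$. ∎

**Proof of Theorem 5.** The left side is at most $1$, so by enlarging $C$ we may assume Setting II. Let $\nu$ be uniform on $\mathcal T$. Lemma 5(a,b) and Fact 4 give (M1) with $\delta=O(\eta)$. Condition (M2) follows from Lemmas 4 and 5(a), as in Step 2 above.

Apply Theorem 3 with $\zeta=T_\omega$. It gives a probability measure $\mu=(1+O(\eta))X$ with $z$-marginal $\omega$, for which $Y_\mu$ sums to zero in the directions $e_1,e_2,e_3$. By (5) and Lemma 7, the tensor $\Delta=Y_\mu-Y^\star$ satisfies
$$\|\Delta\|_{\rm inj}\le C\big(\log p/(pq^2)\big)^{1/4}\gamma^\star.$$
For $\theta\in\mathcal M_h(S)$, equation (1) and Lemma 1 give
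$$\gamma^\star\le\langle Y_\mu,f_\theta\rangle\le\gamma^\star-\frac{\gamma^\star}2\sum_i\|\theta_i\|^3\rho(\theta_i)+2\|\Delta\|_{\rm inj}.$$
Rearranging proves the claim. ∎

## D Proofs from Section 4

**Proof of Theorem 6.** Suppose that $\gamma_h(S)=\gamma^\star$. We show that $S$ is covering.

For each constraint $\tau=(z,s)$ with $z\in S$, consider the function $\theta\mapsto F_\theta(\tau)-\gamma^\star\|\theta\|_{2,3}^3$ on networks of width $4(p-1)$. All these functions vanish at $\theta^\circ$. By homogeneity, they are never all positive. Their gradients at $\theta^\circ$ must therefore contain zero in their convex hull. So there is a probability measure $\mu$ on these constraints for which
$$\theta\mapsto\langle Y_\mu,f_\theta\rangle-\gamma^\star\|\theta\|_{2,3}^3$$
is stationary at $\theta^\circ$. By Lemma 1, the same holds with $Y^\star$ in place of $Y_\mu$.

Put $\Delta=Y_\mu-Y^\star$. Every neuron of $\theta^\circ$ is then a critical point of $2\Delta(u,v,w)+\Psi(u,v,w)$, where
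$$\Psi(u,v,w)=\sum_{a,b,c}\Delta(a,b,c)\big(u(a)^2+v(b)^2\big)w(c).$$
The map $(u,v,w)\mapsto(u,-v,-w)$ permutes the neurons of $\theta^\circ$, preserves $\Delta(u,v,w)$, and negates $\Psi$. Hence each neuron is a critical point of both terms separately.

For the first term, this means $\Delta(u,v,\cdot)=\Delta(u,\cdot,w)=\Delta(\cdot,v,w)=0$. Over the eight neurons of frequency $k$, each of $u\otimes v$, $u\otimes w$ and $v\otimes w$ spans $V_k\otimes V_k$. This gives the second condition of Lemma 2.

For the second term, differentiating in $u(a)$ gives
$$u(a)\sum_{b,c}\Delta(a,b,c)w(c)=0.$$
Take the neurons with $\alpha=0$. Their $u$ never vanishes, since $p$ is odd, and their $w$ span all mean-zero vectors. Also $\sum_c\Delta(a,b,c)=0$ by the definition of $Y_\mu$. It follows that $\sum_b\Delta(a,b,c)=0$. The neurons with $\beta=0$ give $\sum_a\Delta(a,b,c)=0$ in the same way.

By Lemma 2, $\mu$ is balanced. Its six images all equal its $z$-marginal, which is supported on $S$. So every triangle in the support of $\mu$ is contained in $S$. Every flat line has positive mass, and therefore $S$ is covering. ∎

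**Proof of Theorem 7.** Put $\gamma=\gamma_h(S)>0$. Since $h>p^3$, Carathéodory's theorem shows that $\{f_\theta:\|\theta\|_{2,3}\le1\}$ is the convex hull of the functions computed by unit neurons. By the minimax theorem, some probability measure $\mu$ on the constraints over $S$ satisfies
$$\langle Y_\mu,f_\vartheta\rangle\le\gamma\|\vartheta\|^3\qquad\text{for every neuron }\vartheta.\tag{7}$$
Equality holds for each neuron of each maximizer.

Let $\omega_\mu$ be the $z$-marginal of $\mu$, and let $\mathbb 1_a$ be the indicator vector of $a$. The two neurons $(\mathbb 1_a,\mathbb 1_b,\mathbb 1_{a+b})$ and $(\mathbb 1_a,-\mathbb 1_b,-\mathbb 1_{a+b})$ together compute four times the indicator of $(a,b,a+b)$. By (7), $4\omega_\mu(a,b)\le2\sqrt{27}\,\gamma$, so $\omega_\mu\le3\gamma$.

Rescale a nonzero neuron of a maximizer to unit norm. Equality in (7) gives stationarity in $w$:
$$3\gamma\,w(c)=\sum_{(a,b)\in S}Y_\mu(a,b,c)\big(u(a)+v(b)\big)^2.$$
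Taking the inner product with $w$ shows that $\|w\|^2=1/3$. Since $\sum_c|Y_\mu(a,b,c)|=2\omega_\mu(a,b)\le6\gamma$, we get
$$3\gamma\|w\|_1\le6\gamma\cdot2K\big(\|u\|^2+\|v\|^2\big)=8\gamma K.$$
Thus $\|w\|_1\le(8/\sqrt3)K\|w\|\le5K\|w\|$. Finally, $\|w^{(k)}\|^2=2|\hat w(k)|^2\le2\|w\|_1^2/p$, which gives the second bound. ∎
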